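\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newcommand{\R}{{\mathbb R}}
\newcommand{\rank}{{\rm rank}}
\newcommand{\diag}{{\rm diag}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\Ent}{{\rm Ent}}
\newcommand{\CE}{{\rm CE}}
\newcommand{\Proof}{\noindent{\bf Proof.~~}}
\newcommand{\eproof}{\hfill\rule{2.2mm}{3.0mm}\medskip}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{definition}{Definition}[section]

\title{Neural Collapse under Arbitrarily Imbalanced Data:\\ The Sharp Threshold for Cross-Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weight decay can make a classifier give up its rare classes. For the squared loss this is understood for all class sizes. For the cross-entropy loss, the known thresholds require either just two class sizes, or nonnegative features and no bias. We determine the threshold in the unconstrained feature model for arbitrary sizes $n_1\ge\cdots\ge n_K$, with or without a bias.

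Let $N=\sum_kn_k$ and $\tau=N\sqrt{\lambda_W\lambda_H}$. We prove the following. (1) At most one class with $n_k\le\tau^2$ is classified correctly. This holds at every critical point, in every feature dimension and, with an effective value of $\tau$, for any number of linear layers. (2) For feature dimension at least $K$, a global minimizer gives class $k$ its own label with probability $(1-\tau/\sqrt{n_k})_+$, up to errors whose sum over all classes is $O(\log K)$ without a bias and $O(\log^2N)$ with one. (3) At such a minimizer, all but $O(\log N)$ of the classes that exceed the threshold by a fixed factor are classified correctly. The classes that miss it by a fixed factor together account for $O(\log N)$ dimensions. (4) For many classes of comparable sizes and feature dimension $d\gg\log K$, we find the limiting norms and angles of every local minimizer.
\end{abstract}

\section{Introduction}
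\label{sec:intro}
Deep classifiers are hard to analyze as a whole, yet their last layer ends training in a very regular state. Papyan, Han and Donoho \cite{papyan} named this state Neural Collapse (NC). It has four components.
\begin{itemize}
\item {\bf Variability collapse:} all samples of a class receive one feature vector.
\item {\bf Simplex geometry:} after centering, these vectors are the vertices of a regular simplex.
\item {\bf Self-duality:} each classifier vector points along the feature of its class.
\item {\bf Nearest-center decisions:} a sample is assigned to the closest class mean.
\end{itemize}

This description presupposes classes of equal size. Real label distributions, such as those of species, faces, diagnoses and words, have long tails, and their class sizes take many different values. Fang et al.\ \cite{fang} discovered that imbalance can destroy the simplex: the classifiers of rare classes merge, and the network can no longer tell these classes apart even on the training set. They called this minority collapse. The basic question is then the following. Given the class sizes and the weight decay, which classes does the network learn, and how well?

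For the squared loss the answer is known. Dang et al.\ \cite{dang23} obtained it without a bias, and Liu \cite{liu} with a bias. In both cases the problem separates along the singular vectors of a label matrix. Classifiers, however, are usually trained with cross-entropy, and then no such separation is available, because the softmax couples all pairs of classes. Hong and Ling \cite{hong} found the threshold when there are two class sizes, where symmetry leaves only a few unknowns. Dang et al.\ \cite{dang24} found it for nonnegative features without a bias, where the class means are exactly orthogonal. Neither mechanism is present for a general long tail. Even the right notion of minority collapse is unclear there, since classes of different sizes need not have equal classifiers.

In this paper we answer the question for cross-entropy and arbitrary class sizes. We do not solve the optimality equations. We compare them for two classes at a time, which gives two exact identities, and we combine these identities with an estimate for the cost of exchanging two classes. With $\tau=N\sqrt{\lambda_W\lambda_H}$, the results are as follows. (1) Below the size $\tau^2$, a class loses or ties on its own samples against every larger class that is also below $\tau^2$. This is the general form of minority collapse. It holds at every critical point, for every width and, with an effective $\tau$, for every depth. (2) The error probability of class $k$ follows the law $\min\{1,\tau/\sqrt{n_k}\}$, with explicit bounds for each class and for the sum over all classes. (3) The same threshold governs the training accuracy and the dimension of the classifier. (4) For many classes, the law holds at every local minimizer once $d\gg\log K$. The learned classes are then asymptotically orthogonal and self-dual, with explicit norms.

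Section \ref{sec:related} discusses earlier work, and Section \ref{sec:problem} defines the model. The theorems are stated in Section \ref{sec:theory} and illustrated in Section \ref{sec:examples}. Section \ref{sec:conclusion} concludes. All proofs are in Appendices \ref{sec:aux} and \ref{sec:details}.

\section{Related Works}
\label{sec:related}
Most of the theory of NC uses the Unconstrained Feature Model (UFM) of Mixon et al.\ \cite{mixon} and Fang et al.\ \cite{fang}, in which the features are free variables. For balanced data and cross-entropy, the simplex is optimal \cite{fang,lu,zhu}. Zhu et al.\ \cite{zhu} also showed that there are no spurious local minima when the feature dimension exceeds the number of classes. Jiang et al.\ \cite{jiang} studied balanced data with more classes than dimensions. Tirer and Bruna \cite{tirer} added further layers to the model. Depth favors low rank, and the usual NC geometry can then fail to be optimal, both for ReLU layers \cite{sukenik} and for linear layers with cross-entropy \cite{garrod,garrod26}.

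For imbalanced data and the squared loss, Dang et al.\ \cite{dang23} and Liu \cite{liu} described the minimizers with any number of linear layers. In \cite{liu}, a direction survives when the corresponding singular value of the centered label matrix is large enough, and these singular values interlace the numbers $\sqrt{n_k}$. Zhao and Thrampoulidis \cite{zhao} analyzed training under two class sizes, also with the squared loss.

For imbalanced data and cross-entropy, Fang et al.\ \cite{fang} proved minority collapse for two class sizes whose ratio tends to infinity. Thrampoulidis et al.\ \cite{seli} identified the geometry for two sizes and vanishing weight decay. The two closest works are \cite{hong} and \cite{dang24}. Hong and Ling \cite{hong} proved that classes of equal size form blocks in the optimal logits and that the landscape is benign. For two sizes they showed that the minority classes merge exactly when their size is at most $\tau^2$. Dang et al.\ \cite{dang24} allowed arbitrary sizes, but constrained the features to be nonnegative and omitted the bias. They obtained a closed form with essentially the same threshold. Thus the value $\tau^2$ is due to these two papers. Both treat one layer and rely on a feature dimension comparable to the number of classes. For contrastive losses, a sufficient condition for minority collapse is given in \cite{nguyen}.

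We use two known ideas. The spectral certificate in Lemma \ref{lem:cert} is the one used in \cite{zhu,hong}. Averaging second-order conditions over directions, as we do in Subsection \ref{proof:geometry}, is familiar from low-rank semidefinite programming \cite{mei}. We include the short proofs of everything we need.

\section{Problem Setup}
\label{sec:problem}
There are $K\ge2$ classes, of sizes $n_1\ge\cdots\ge n_K\ge1$, and $N=\sum_kn_k$. We write $D=\diag(\sqrt{n_1},\dots,\sqrt{n_K})$ and $\CE(z,k)=\log\sum_ie^{z_i}-z_k$. We study the model of \cite{dang23,liu} with cross-entropy in place of the squared loss.

\begin{definition}[$L$-extended unconstrained feature model]
Let $L\ge1$, $W_j\in\R^{d_j\times d_{j-1}}$ with $d_L=K$, and let $H\in\R^{d_0\times N}$ have columns $h_{k,i}$. For positive $\lambda_{W_1},\dots,\lambda_{W_L},\lambda_H$, the objective is
\begin{equation}\label{eq:model}
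f=\frac1N\sum_{k=1}^K\sum_{i=1}^{n_k}\CE(W_L\cdots W_1h_{k,i}+b,\,k)+\frac12\sum_{j=1}^L\lambda_{W_j}\|W_j\|_F^2+\frac{\lambda_H}2\|H\|_F^2 .
\end{equation}
In the bias-free case $b=0$. In the bias case $b\in\R^K$ is a free variable. For $L=1$ this is the UFM, and we write $W=W_1$, $\lambda_W=\lambda_{W_1}$ and $d=d_0$.
\end{definition}

Unless we say otherwise, every statement covers both cases. The objective is strictly convex in each $h_{k,i}$, and its dependence on $h_{k,i}$ is the same for all $i$. So $h_{k,1}=\cdots=h_{k,n_k}$ at every critical point. We can therefore define the \emph{confusion matrix} $P$: the entry $P_{ik}>0$ is the softmax probability of label $i$ on a sample of class $k$. Its columns $p_k$ sum to one. Class $k$ is \emph{classified correctly} if $P_{kk}>P_{ik}$ for all $i\ne k$.

Let $A=W_{L-1}\cdots W_1$, with $A=I$ for $L=1$. At a critical point with $A=0$ all features vanish, and we exclude this trivial case. Define
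\begin{equation}\label{eq:tau}
\tau=\frac{N\sqrt{\lambda_{W_L}\lambda_H}}{\|A\|_2},\qquad m=\#\{k:n_k>\tau^2\},\qquad \theta_k=\min\Big\{1,\frac{\tau}{\sqrt{n_k}}\Big\}.
\end{equation}
For $L=1$ these numbers depend only on the class sizes and the weight decay. We call $1,\dots,m$ the majority classes and $m+1,\dots,K$ the minority classes.

It is convenient to rescale. Let $w_k$ be $\sqrt{N\lambda_{W_L}/\tau}$ times the $k$-th row of $W_L$, let $h_k=\sqrt{N\lambda_H/\tau}\,h_{k,1}$, and let $\hat A=A/\|A\|_2$. The logit of label $i$ on class $k$ is then $\langle w_i,\hat Ah_k\rangle+b_i$. For fixed $W_1,\dots,W_{L-1}$, the function $Nf$ differs by a constant from
\begin{equation}\label{eq:F}
F=\sum_kn_kc_k+\frac\tau2\sum_k\|w_k\|^2,\qquad c_k=-\log P_{kk}+\frac\tau2\|h_k\|^2 .
\end{equation}
Here $c_k$ is the cost of one sample of class $k$. Some error terms involve $\Gamma=\max_kc_k$. Theorem \ref{theo:est} shows that $\Gamma\le\log K$ in the bias-free case, and that $\Gamma=O(\log^2N)$ at global minimizers in the bias case.

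\section{Theoretical Analysis}
\label{sec:theory}
We begin with one layer, where we prove both sides of the threshold. We then turn to arbitrary depth and width, and finally estimate $\Gamma$ and $\tau$.

\subsection{Unconstrained Feature Model}
The first theorem says how well each class is learned. It makes no assumption on the class sizes or on the weight decay.

\begin{theo}\label{theo:law}
Let $L=1$ and $d\ge K$. At a global minimizer of \eqref{eq:model}, write $1-P_{kk}=(1-\delta_k)\theta_k$.
\begin{itemize}
\item[(a)] We have $\delta_k\ge0$ for all $k$, and for all integers $1\le J<k$,
\[\delta_k\le20\Big(\frac{n_{k-J}}{n_k}-1+\frac1J\Big).\]
\item[(b)] The total deviation satisfies
\[\sum_{k=1}^K\Big|P_{kk}-\Big(1-\frac{\tau}{\sqrt{n_k}}\Big)_+\Big|\le50(1+\log K)+6\Gamma .\]
\end{itemize}
\end{theo}
\Proof See Subsection \ref{proof:law}. \eproof

Part (a) is local. If many classes are slightly larger than class $k$, then its error probability is close to $\theta_k$, whatever the remaining sizes are. It is a relative bound, so it stays informative when the weight decay is tiny. In part (b), a sum of $K$ terms is bounded by a polylogarithmic quantity. The function $(1-\tau/\sqrt{n_k})_+$ is also the output of the bias-free model with the squared loss \cite{dang23,liu}. Under cross-entropy the same soft threshold appears in the probabilities.

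The next theorem says which classes are learned, and how many dimensions are used.

\begin{theo}\label{theo:acc}
Let $L=1$, $d\ge K$ and $0<\eta<1$. Every global minimizer of \eqref{eq:model} has the following properties.
\begin{itemize}
\item[(a)] No class $k\ge m+2$ is classified correctly. Every class with $n_k>2\tau^2$ is classified correctly. So are the classes with $\theta_k\le1-\eta$, with at most $(1+16\eta^{-2})(1+\sqrt{2\Gamma/\eta})$ exceptions.
\item[(b)] If $n_1,\dots,n_m$ take $q$ distinct values, then
\[m-q\le\rank(W)\le\#\{k:\sqrt{n_k}>(1-\eta)\tau\}+1+\frac{\sqrt\Gamma}{\eta}.\]
\end{itemize}
\end{theo}
\Proof See Subsection \ref{proof:acc}. \eproof

Section \ref{sec:examples} shows that neither the index $m+2$ nor the factor $2$ in part (a) can be improved.

Long-tailed problems often have far more classes than feature dimensions. The next theorem covers this regime and also gives the geometry. A second-order critical point is a critical point with a positive semidefinite Hessian, so every local minimizer is one.

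\begin{theo}\label{theo:geometry}
Let $L=1$. Consider a sequence of problems with $K\to\infty$ and $d/\log K\to\infty$. Assume that $\kappa^{-1}\le n_k/\tau^2\le\kappa$ for all $k$ and a fixed $\kappa$, and that
\begin{equation}\label{eq:noatom}
\lim_{\eta\to0}\limsup_{K\to\infty}\frac1K\#\{k:\tau^2<n_k<(1+\eta)\tau^2\}=0 .
\end{equation}
Take any second-order critical points of \eqref{eq:model}, and put
\[\tilde w_k=\frac{n_k^{-1/4}w_k}{\sqrt{\log K}},\qquad \tilde h_k=\frac{n_k^{1/4}h_k}{\sqrt{\log K}},\qquad \chi_k=\begin{cases}1,&k\le m,\\0,&k>m.\end{cases}\]
Then
\[\frac1K\sum_k\Big(|1-P_{kk}-\theta_k|+\big|\|\tilde w_k\|^2-\chi_k\big|+\|\tilde w_k-\tilde h_k\|^2\Big)\to0,\qquad\frac1{K^2}\sum_{i,k}|\langle\tilde w_i,\tilde w_k\rangle|\to0 .\]
\end{theo}
\Proof See Subsection \ref{proof:geometry}. \eproof

So for almost all majority classes, $\|w_k\|^2\sim\sqrt{n_k}\log K$ and $\|h_k\|^2\sim(\log K)/\sqrt{n_k}$, and the two vectors are aligned. Almost all pairs of majority classes are nearly orthogonal. Almost all minority classes vanish on this scale. The normalized norms jump at the threshold, although the probabilities are continuous there.

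\subsection{\texorpdfstring{$L$}{L}-Extended Unconstrained Feature Model}
For $L\ge2$, or for narrow features, we have no convex reformulation. The following theorem does not need one.

\begin{theo}\label{theo:deep}
Let the depth and the widths be arbitrary. Every critical point of \eqref{eq:model} has the following properties.
\begin{itemize}
\item[(a)] Minority classes $i,j$ of equal size satisfy $(w_i,h_i,b_i)=(w_j,h_j,b_j)$.
\item[(b)] If $m<i<j$, then $P_{ij}\ge P_{jj}$. In the bias case the inequality is strict when $n_i>n_j$. Consequently, no class $k\ge m+2$ is classified correctly, and
\[P_{kk}\le\frac1{k-m}\qquad(k>m).\]
\item[(c)] For $0<\delta\le1$, at most $\frac8\delta\big(1+\frac5\delta\log\frac{n_1}{n_K}\big)$ classes satisfy $1-P_{kk}\le(1-\delta)\theta_k$.
\item[(d)] Let $0<\eta<1$ and $T=\{k:\sqrt{n_k}\le(1-\eta)\tau\}$. Then
\[\sum_{k,\,k+1\in T}\|h_k-h_{k+1}\|\le\sqrt{\frac{\Gamma}{\eta\tau}},\qquad\rank(W_L)\le K-|T|+1+\frac{\sqrt\Gamma}\eta .\]
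\end{itemize}
\end{theo}
\Proof See Subsection \ref{proof:deep}. \eproof

Part (a) is minority collapse in the sense of \cite{fang,hong}, and part (b) is what replaces it for unequal sizes. Part (c) says that at any depth and width, few classes can do better than the law of Theorem \ref{theo:law}. By part (d), the features of the tail lie along one curve, in the order of their class sizes. In the bias-free case this whole curve has length $O(\sqrt{(\log K)/\tau})$ for fixed $\eta$. In Theorem \ref{theo:geometry}, that is the order of the distance between just two majority classes.

\subsection{The Estimation of \texorpdfstring{$\Gamma$ and $\tau$}{Gamma and tau}}
The quantity $\Gamma$ depends on the solution, and so does $\tau$ when $L\ge2$. Both can be bounded in advance.

\begin{theo}\label{theo:est}
Let the depth and the widths be arbitrary.
\begin{itemize}
\item[(a)] In the bias-free case, $\Gamma\le\log K$ at every critical point.
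\item[(b)] In the bias case, $\Gamma\le\log K+2(2+\log(NK))\lceil\log_2N\rceil$ at every global minimizer.
\item[(c)] At every critical point, $\tau^2\ge N^2\lambda_H\lambda_{W_1}\cdots\lambda_{W_L}/(\log K)^{L-1}$.
\end{itemize}
\end{theo}
\Proof See Subsection \ref{proof:est}. \eproof

In particular, consider the classes whose size is at most the explicit number in part (c). No critical point classifies more than one of them correctly.

\section{Examples}
\label{sec:examples}
In this section $L=1$, $d\ge K$, and we consider global minimizers.

\medskip\noindent{\bf Power-law tails.} Let $n_k=\lceil n_1k^{-\alpha}\rceil$ with $\alpha>0$ fixed. Theorem \ref{theo:law}(a) with $J=\lfloor\sqrt k\rfloor$ gives
\[1-P_{kk}=\min\Big\{1,\frac\tau{\sqrt{n_k}}\Big\}\Big(1-O_\alpha\big(k^{-1/2}+n_k^{-1}\big)\Big).\]
Suppose that $m<K$, $\tau\to\infty$ and $m/\log N\to\infty$. Then $m\sim(n_1/\tau^2)^{1/\alpha}$. By Theorem \ref{theo:acc}, the number of correctly classified classes is $(1+o(1))m$, and $\rank(W)\le(1+o(1))m$. There are $O(n_1^{1/(1+\alpha)})$ distinct class sizes, so $\rank(W)\sim m$ if also $\tau^2=o(m)$. Multiplying both weight decay parameters by a fixed $t>1$ thus divides the number of learned classes by $t^{2/\alpha}$, asymptotically.

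\medskip\noindent{\bf Two classes.} Let $K=2$ and $\varepsilon_k=1-P_{kk}$. Then $\|(I-P)D\|_2^2=2(n_1\varepsilon_1^2+n_2\varepsilon_2^2)$. This is at most $\tau^2$ by Lemma \ref{lem:cert}, and it equals $\tau^2$ when $W\ne0$, by \eqref{eq:first}.

In the bias-free case, $W\neq0$ as soon as $N>2\tau^2$. Then $w_1=-w_2\ne0$ and $\tau h_2=\varepsilon_2(w_2-w_1)$, so class $2$ is classified correctly however small it is. Hence class $m+1$ is a real exception.

In the bias case $n_1\varepsilon_1=n_2\varepsilon_2$. If $\tau^2<n_2<2\tau^2$ and $n_1$ is large, then $W\ne0$ and $\varepsilon_2^2=\tau^2/(2n_2(1+n_2/n_1))>1/4$. So class $2$ is misclassified, and the factor $2$ in Theorem \ref{theo:acc}(a) is optimal.

\section{Conclusion}
\label{sec:conclusion}
We have determined which classes the cross-entropy UFM learns under arbitrary imbalance. (1) Below the size $\tau^2$, at most one class is classified correctly, at every critical point and for every depth and width. (2) For one layer, the error probability above this size follows the law $\tau/\sqrt{n_k}$, with or without a bias. (3) For many classes, the same law and an orthogonal, self-dual geometry hold at every local minimizer when $d\gg\log K$.

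Several questions remain. (1) For $L\ge2$ we prove that classes below the threshold are lost, but not that classes above it are learned. (2) Our lower bound on the rank is useful only when class sizes repeat. (3) The layers in the model are linear, and all statements concern the training set.

\appendix
\section{Auxiliary Lemmas}
\label{sec:aux}
Throughout the appendices we write
\[\varepsilon_k=1-P_{kk},\qquad z_{ik}=\langle w_i,\hat Ah_k\rangle,\qquad r_{ik}=\sqrt{P_{ik}},\qquad g_{ij}=(n_i-n_j)(c_j-c_i).\]
The Shannon entropy is denoted by $\Ent$ and the relative entropy by $\KL$. Lemmas \ref{lem:first}--\ref{lem:compare} hold at every critical point, for any depth and widths.

\begin{lem}[First-order conditions]\label{lem:first}
We have
\begin{equation}\label{eq:first}
\tau h_k=\hat A^\top\Big(w_k-\sum_iP_{ik}w_i\Big),\qquad\tau w_i=\hat A\Big(n_ih_i-\sum_kn_kP_{ik}h_k\Big),
\end{equation}
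and in the bias case $\sum_kn_kP_{ik}=n_i$. Moreover $\sum_iw_i=0$, and
\begin{equation}\label{eq:energy}
\tau\sum_k\|w_k\|^2=\tau\sum_kn_k\|h_k\|^2=\sum_kn_k\big(\log P_{kk}+\Ent(p_k)\big)\le N\log K .
\end{equation}
\end{lem}
\Proof
The first three equations say that the derivatives of $F$ in $h_k$, $w_i$ and $b_i$ vanish. Summing the second over $i$ gives $\sum_iw_i=0$. Pair the first with $n_kh_k$ and the second with $w_i$, and sum. This shows that the first two quantities in \eqref{eq:energy} both equal $\sum_{i,k}n_kP_{ik}(z_{kk}-z_{ik})$. Now $z_{kk}-z_{ik}=\log(P_{kk}/P_{ik})+b_i-b_k$, and $\sum_{i,k}n_kP_{ik}(b_i-b_k)=0$ in both cases.
\eproof

For two classes $i,j$, define
\[\Delta_{ij}=\langle w_i-w_j,\hat A(h_i-h_j)\rangle=\log\frac{P_{ii}P_{jj}}{P_{ij}P_{ji}},\]
\[R_{ij}=\sum_kn_k(P_{ik}-P_{jk})\log\frac{P_{ik}}{P_{jk}},\qquad S_{ij}=\sum_k(P_{ki}-P_{kj})\log\frac{P_{ki}}{P_{kj}} .\]
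So $R_{ij}$ compares two rows of $P$, and $S_{ij}$ compares two columns. Every term in both sums is nonnegative.

\begin{lem}[Pair identities]\label{lem:pair}
For all $i,j$,
\begin{align}
\tau\|w_i-w_j\|^2+R_{ij}&=n_i\log\frac{P_{ii}}{P_{ji}}+n_j\log\frac{P_{jj}}{P_{ij}},\label{eq:rows}\\
\tau\|h_i-h_j\|^2+S_{ij}&=\Delta_{ij},\label{eq:cols}\\
\log(P_{ij}/P_{jj})&\le c_j-c_i .\label{eq:cost}
\end{align}
\end{lem}
\Proof
We have $\log(P_{ik}/P_{jk})=\langle w_i-w_j,\hat Ah_k\rangle+b_i-b_j$. By Lemma \ref{lem:first},
\[R_{ij}=\big\langle w_i-w_j,\ \hat A(n_ih_i-n_jh_j)-\tau(w_i-w_j)\big\rangle+(n_i-n_j)(b_i-b_j),\]
which is \eqref{eq:rows}. Next, $\log(P_{ki}/P_{kj})$ equals $\langle w_k,\hat A(h_i-h_j)\rangle$ plus a number that does not depend on $k$. Hence
\[S_{ij}=\big\langle\hat A^\top(w_i-w_j)-\tau(h_i-h_j),\ h_i-h_j\big\rangle,\]
which is \eqref{eq:cols}. Finally, $h_i$ minimizes the convex cost of a sample of class $i$. Comparing it with $h_j$ gives $c_i\le-\log P_{ij}+\frac\tau2\|h_j\|^2$, which is \eqref{eq:cost}.
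\eproof

\begin{lem}[Comparison of two classes]\label{lem:compare}
Let $i\ne j$, $\rho=n_i/n_j\ge1$ and $\varepsilon_i\le\theta_j$. Then
\[\theta_j-\varepsilon_j\le(\rho-1)\theta_j+(1+\rho)\max\{P_{ij},P_{ji}\}.\]
\end{lem}
\Proof
Put $\theta=\theta_j$, $u=P_{ji}$ and $v=P_{ij}$. Keep only the terms $k=i,j$ in $R_{ij}$ and $S_{ij}$. Lemma \ref{lem:pair} gives
\begin{align*}
\frac\tau{n_j}\|w_i-w_j\|^2&\le\rho(\varepsilon_i+u)\log\frac{P_{ii}}u+(\varepsilon_j+v)\log\frac{P_{jj}}v,\\
\tau\|h_i-h_j\|^2&\le(\varepsilon_i+v)\log\frac{P_{ii}}v+(\varepsilon_j+u)\log\frac{P_{jj}}u .
\end{align*}
Since $\|\hat A\|_2=1$ and $\Delta_{ij}\ge0$, the left sides add up to at least $2\tau\Delta_{ij}/\sqrt{n_j}\ge2\theta\Delta_{ij}$. The four logarithms add up to $2\Delta_{ij}$. Therefore
\begin{equation}\label{eq:four}
\begin{split}
0\le{}&[\rho(\varepsilon_i+u)-\theta]\log\frac{P_{ii}}u+[\varepsilon_i+v-\theta]\log\frac{P_{ii}}v\\
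&+[\varepsilon_j+v-\theta]\log\frac{P_{jj}}v+[\varepsilon_j+u-\theta]\log\frac{P_{jj}}u .
\end{split}
\end{equation}
Write $\varepsilon_j=(1-\delta)\theta$, $\zeta=\max\{u,v\}/\theta$ and $\beta=\rho-1+\rho\zeta$. The claim is that $\delta\le\beta+\zeta$. Suppose that $\delta>\beta+\zeta$. Then $P_{jj}\ge\delta\theta>\max\{u,v\}$. So the last two logarithms in \eqref{eq:four} are positive, and their coefficients are at most $\theta(\zeta-\delta)$.

Each of the first two terms has the form $a\log(P_{ii}/t)$, where $t\in\{u,v\}$ and
\[\varepsilon_i+t-\theta\le a\le\rho(\varepsilon_i+t)-\theta\le\theta\beta .\]
We check that such a term is at most $\theta\beta\log(P_{jj}/t)$.
\begin{itemize}
\item If $P_{ii}\le t$, then $\varepsilon_i+t\ge1$. So $a\ge0$, and the term is nonpositive.
\item If $t<P_{ii}\le P_{jj}$, the bound follows from $a\le\theta\beta$.
\item If $P_{ii}>P_{jj}$, then $\varepsilon_i<\varepsilon_j$. So $a\le\theta(\beta-\rho\delta)<0$, and the term is negative.
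\end{itemize}
The right side of \eqref{eq:four} is thus at most $\theta(\beta+\zeta-\delta)\log(P_{jj}^2/(uv))<0$, a contradiction.
\eproof

\begin{lem}[Certificate and exchange]\label{lem:cert}
Let $L=1$ and $d\ge K$. At a global minimizer, $\|(I-P)D\|_2\le\tau$. In particular, for every $k$,
\begin{equation}\label{eq:rowcol}
n_k\varepsilon_k^2+n_k\sum_{i\ne k}P_{ik}^2\le\tau^2,\qquad n_k\varepsilon_k^2+\sum_{i\ne k}n_iP_{ki}^2\le\tau^2 .
\end{equation}
If $\pi$ is the transposition of $i$ and $j$, then
\begin{equation}\label{eq:swap}
\sum_{k,l}n_k\big(r_{lk}-r_{\pi(l)\pi(k)}\big)^2\le g_{ij}.
\end{equation}
\end{lem}
\Proof
Since $\sum_iw_i=0$ and $d\ge K$, some unit vector $a$ is orthogonal to all $w_i$. By \eqref{eq:first}, it is orthogonal to all $h_k$. For $x,y\in\R^K$, replace $w_i$ by $w_i+tx_ia$ and $h_k$ by $h_k+ty_ka$. This changes $F$ by $t^2Q(x,y)+O(t^4)$, where
\[Q(x,y)=\frac\tau2\big(\|x\|^2+\|Dy\|^2\big)-x^\top(I-P)D^2y .\]
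So $Q\ge0$, which means $\|(I-P)D\|_2\le\tau$. The norms of a column and of a row of this matrix give \eqref{eq:rowcol}.

Let $(w',h',b')$ be another configuration, with value $F'$ and softmax columns $p_k'$. For logits $z,z'$ with softmax vectors $p,p'$, and the $k$-th basis vector $e_k$,
\[\CE(z',k)-\CE(z,k)=\langle p-e_k,z'-z\rangle+\KL(p\|p').\]
Sum this over the samples. The bias terms cancel by Lemma \ref{lem:first}, and we obtain
\[F'-F=\sum_kn_k\KL(p_k\|p_k')+Q(w',h')-Q(w,h),\]
where $Q$ is now summed over the $d$ coordinates. Here $Q(w',h')\ge0$, and $Q(w,h)=0$ by \eqref{eq:first}. Also $\KL(p\|p')\ge\|\sqrt p-\sqrt{p'}\|^2$. Now take $(w_k',h_k',b_k')=(w_{\pi(k)},h_{\pi(k)},b_{\pi(k)})$. Then $F'-F=g_{ij}$ by \eqref{eq:F}, and \eqref{eq:swap} follows.
\eproof

\begin{lem}[Grouping]\label{lem:group}
Let $I$ be a set of consecutive classes whose sizes lie in an interval of length $\tau^2$, and suppose that $c_k$ is nondecreasing on $I$. For $\gamma>0$, the set $I$ splits into at most $1+\sqrt\Gamma/\gamma$ groups such that $g_{ij}<\gamma^2\tau^2$ within each group.
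\end{lem}
\Proof
The numbers $t_k=n_k/\tau^2-c_k/\Gamma$ lie in an interval of length $2$. The two terms of $t_k$ are both nonincreasing in $k$, so $g_{ij}\le\tau^2\Gamma(t_i-t_j)^2/4$ by the inequality of arithmetic and geometric means. Cut the range of $t_k$ into half-open intervals of length $2\gamma/\sqrt\Gamma$.
\eproof

\section{Technical Details in Proof}
\label{sec:details}
We prove Theorems \ref{theo:deep} and \ref{theo:est} first, because the other proofs use them.

\subsection{Proof of Theorem \ref{theo:deep}}\label{proof:deep}
\Proof
\emph{Parts (a) and (b).} By \eqref{eq:cols},
\[\tau\|h_i-h_j\|^2\le\Delta_{ij}\le\|w_i-w_j\|\,\|h_i-h_j\|,\]
so $\|w_i-w_j\|^2\ge\tau\Delta_{ij}\ge0$. The right side of \eqref{eq:rows} equals $n_i\Delta_{ij}+(n_i-n_j)\log(P_{ij}/P_{jj})$. Hence
\begin{equation}\label{eq:key}
R_{ij}+(\tau^2-n_i)\Delta_{ij}\le(n_i-n_j)\log\frac{P_{ij}}{P_{jj}} .
\end{equation}
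Let $m<i<j$. Then both terms on the left are nonnegative.

If $n_i=n_j$, then $R_{ij}=0$, so rows $i$ and $j$ of $P$ coincide and $\Delta_{ij}=0$. Now \eqref{eq:rows} and \eqref{eq:cols} give $w_i=w_j$ and $h_i=h_j$, and the equality of the rows gives $b_i=b_j$.

If $n_i>n_j$, then \eqref{eq:key} gives $P_{ij}\ge P_{jj}$. Equality forces the two rows to coincide. In the bias case this would give $n_i=n_j$, by Lemma \ref{lem:first}.

So for $k>m$, column $k$ has at least $k-m$ entries that are at least $P_{kk}$. This proves (a) and (b).

\emph{Part (c).} Split the classes into at most $1+\frac5\delta\log\frac{n_1}{n_K}$ windows, in each of which the sizes differ by a factor of at most $1+\delta/4$. Suppose that a window contains $q\ge2$ classes with $\varepsilon_k\le(1-\delta)\theta_k$, and let $\bar\theta$ be the largest $\theta_k$ among them. Each of their columns has off-diagonal sum at most $\bar\theta$. So two of them, with $n_i\ge n_j$, satisfy
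\[P_{ij}+P_{ji}\le\frac{2\bar\theta}{q-1}\le\frac{\sqrt5\,\theta_j}{q-1}.\]
As $\varepsilon_i\le\theta_i\le\theta_j$, Lemma \ref{lem:compare} gives $\delta\le\frac\delta4+\frac{9\sqrt5}{4(q-1)}$. Thus $q\le1+3\sqrt5/\delta\le8/\delta$.

\emph{Part (d).} By (b) and \eqref{eq:cost}, $c_k$ is nondecreasing on the minority classes. For $i<j$ in $T$, the inequalities \eqref{eq:key}, \eqref{eq:cols} and \eqref{eq:cost} give
\begin{equation}\label{eq:tail}
R_{ij}+\eta\tau^3\|h_i-h_j\|^2\le g_{ij}.
\end{equation}
By the Cauchy--Schwarz inequality, $\sum_{k,k+1\in T}\sqrt{g_{k,k+1}}\le\sqrt{\tau^2\Gamma}$. This proves the bound on the length.

For the rank, split $T$ by Lemma \ref{lem:group} with $\gamma=\eta$. For $i\in T$, let $\bar r_{ik}$ be the mean of $r_{jk}$ over the classes $j$ in the group of $i$. We have $(s-t)\log(s/t)\ge4(\sqrt s-\sqrt t)^2$ for $s,t>0$. So \eqref{eq:tail} and convexity give
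\[\sum_kn_k(r_{ik}-\bar r_{ik})^2<\eta^2\tau^2/4 .\]
Let $x\ne0$ be supported on $T$ and have sum zero on every group. Then $(P^\top x)_k=\sum_ix_i(r_{ik}^2-\bar r_{ik}^2)$. Since $\sum_{i\in T}(r_{ik}+\bar r_{ik})^2\le4$, the Cauchy--Schwarz inequality yields
\[\|DP^\top x\|^2\le4\sum_ix_i^2\sum_kn_k(r_{ik}-\bar r_{ik})^2<\eta^2\tau^2\|x\|^2 .\]
Also $\|Dx\|\le(1-\eta)\tau\|x\|$. So the matrix $G=(I-P)D^2(I-P)^\top$ satisfies $x^\top Gx<\tau^2\|x\|^2$. By the min-max principle, $G$ has at most $K-|T|+1+\sqrt\Gamma/\eta$ eigenvalues in $[\tau^2,\infty)$.

On the other hand, \eqref{eq:first} gives $\tau^2W_L=GW_L\hat A\hat A^\top$. Let $a$ be an eigenvector of $\hat A\hat A^\top$, with eigenvalue $\mu\in[0,1]$. Then $W_La$ is zero, or it is an eigenvector of $G$ with eigenvalue $\tau^2/\mu\ge\tau^2$. These vectors span the range of $W_L$, and the bound on the rank follows.
\eproof

\subsection{Proof of Theorem \ref{theo:est}}\label{proof:est}
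\Proof
\emph{Part (a).} The vector $h_k$ minimizes the cost of a sample of class $k$, and the zero vector has cost $\log K$.

\emph{Part (b).} We keep $W_1,\dots,W_{L-1}$ fixed. Exchanging classes $i$ and $j$ changes $F$ by $g_{ij}$, so $g_{ij}\ge0$. After relabeling classes of equal size, we have $c_1\le\cdots\le c_K$. Comparison with the zero configuration gives $c_1\le F/N\le\log K$.

Fix $1\le t<K$, and put $N_t=\sum_{k>t}n_k$. For $j\le t$ let $a_j=\log\sum_{i\le t}e^{z_{ij}+b_i}$, and let $j^*\le t$ minimize $a_j$. For every $k>t$, replace $(w_k,h_k,b_k)$ by
\[\big(0,\ h_{j^*},\ a_{j^*}-\log(NK)\big).\]
The cost of a sample of a class $j\le t$ increases by at most $1/N$. The new cost of a sample of a class $k>t$ is at most $\log(NK)+1+c_t$. The penalty on the $w_k$ does not increase. By optimality,
\[\sum_{k>t}n_k(c_k-c_t)\le\mu N_t,\qquad\mu=2+\log(NK).\]
Let $t'$ be the last index with $c_{t'}\le c_t+2\mu$. All terms on the left are nonnegative, so $N_{t'}\le N_t/2$. Starting from $t=1$, we reach $t=K$ in at most $\lceil\log_2N\rceil$ such steps. This proves (b).

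\emph{Part (c).} Multiplying $W_j$ by a positive number and dividing $H$ by it preserves the logits. So at a critical point $\lambda_{W_j}\|W_j\|_F^2=\lambda_H\|H\|_F^2$, and this is at most $\log K$ by \eqref{eq:energy}. Hence $\|A\|_2^2\le\prod_{j<L}(\lambda_{W_j}^{-1}\log K)$. Substitute this into \eqref{eq:tau}.
\eproof

\subsection{Proof of Theorem \ref{theo:law}}\label{proof:law}
\Proof
\emph{Part (a).} By \eqref{eq:rowcol}, $\varepsilon_k\le\theta_k$ for all $k$, so $0\le\delta_k\le1$. In particular, Lemma \ref{lem:compare} applies to every pair $i<j$. If $k-J>m$, then $\delta_k=P_{kk}\le1/J$ by Theorem \ref{theo:deep}(b).

Now let $k-J\le m$. Put $\sigma=n_{k-J}/n_k-1$, $\theta=\theta_k$ and $\delta=\delta_k$. Then $\tau^2/n_k\le(1+\sigma)\theta^2$. The column sum and the second inequality in \eqref{eq:rowcol} give
\[\sum_{i=k-J}^{k-1}P_{ik}\le\theta,\qquad\sum_{i=k-J}^{k-1}P_{ki}^2\le\frac{\tau^2}{n_k}-\varepsilon_k^2\le(\sigma+2\delta)\theta^2 .\]
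So one of these $i$ has $P_{ik}+P_{ki}\le\theta\big(1/J+\sqrt{(\sigma+2\delta)/J}\big)$. By Lemma \ref{lem:compare},
\[\delta\le\sigma+(2+\sigma)\Big(\frac1J+\sqrt{\frac{\sigma+2\delta}J}\Big).\]
Suppose that $\delta>20(\sigma+1/J)$. Then $\sigma<\delta/20\le1/20$, and the right side is at most $2.05\big(\frac1{20}+\sqrt{2.05/20}\big)\delta<0.8\,\delta$. This is a contradiction.

\emph{Part (b).} The sum to be bounded is $\sum_k(\theta_k-\varepsilon_k)$. The minority classes contribute at most $1+\log K$, by Theorem \ref{theo:deep}(b). Since $g_{ij}\ge0$ by \eqref{eq:swap}, we may relabel classes of equal size so that $c_k$ is nondecreasing.

For an integer $s\ge0$, put $n=2^s\tau^2$ and $\theta=2^{-s/2}$. Let $I=\{k_0,\dots,k_1\}$ be the set of classes with $n<n_k\le2n$, assumed nonempty. On $I$ we have $\theta_k\le\theta$. Apply Lemma \ref{lem:compare} to the pairs $(k-1,k)$ in $I$, and bound the term $k_0$ by $\theta$. Since $\sum_{k_0<k\le k_1}(n_{k-1}/n_k-1)\le1$, we get
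\begin{equation}\label{eq:octave}
\sum_{k\in I}(\theta_k-\varepsilon_k)\le2\theta+3\sum_{k_0<k\le k_1}P_{k-1,k}+3\sum_{k_0\le k<k_1}P_{k+1,k}.
\end{equation}
To bound the last two sums, consider the variation of column $k$ away from the diagonal,
\[V_k=\sum_{k_0\le l<k_1,\ k\notin\{l,l+1\}}|r_{lk}-r_{l+1,k}| .\]
By \eqref{eq:swap}, $\sum_{k\in I\setminus\{l,l+1\}}(r_{lk}-r_{l+1,k})^2\le g_{l,l+1}/(2n)$. The Minkowski and Cauchy--Schwarz inequalities give
\[\sum_{k\in I}V_k^2\le\frac1{2n}\Big(\sum_{k_0\le l<k_1}\sqrt{g_{l,l+1}}\Big)^2\le\frac{c_{k_1}-c_{k_0}}2 .\]
For $k_0<k\le k_1$, some $i$ with $k_0\le i<k$ has $P_{ik}\le\theta/(k-k_0)$, and $r_{k-1,k}\le r_{ik}+V_k$. The same argument applies on the other side of the diagonal, for $k_0\le k<k_1$. Hence
\[P_{k-1,k}\le\frac{2\theta}{k-k_0}+2V_k^2,\qquad P_{k+1,k}\le\frac{2\theta}{k_1-k}+2V_k^2 .\]
So \eqref{eq:octave} is at most $14\theta(1+\log K)+6(c_{k_1}-c_{k_0})$. Sum over $s$. We have $14\sum_s2^{-s/2}<49$, and the increments of $c_k$ add up to at most $\Gamma$.
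\eproof

\subsection{Proof of Theorem \ref{theo:acc}}\label{proof:acc}
\Proof
\emph{Part (a).} The first claim is in Theorem \ref{theo:deep}(b). If $P_{lk}\ge P_{kk}$ for some $l\ne k$, then $\varepsilon_k^2+P_{lk}^2\ge1/2$. So $n_k\le2\tau^2$ by \eqref{eq:rowcol}, which proves the second claim.

For the third claim, relabel so that $c_k$ is nondecreasing. Split the classes with $\tau^2<n_k\le2\tau^2$ by Lemma \ref{lem:group} with $\gamma^2=\eta/2$. There are at most $1+\sqrt{2\Gamma/\eta}$ groups. Suppose that a group $B$ contains a class $k$ with $\theta_k\le1-\eta$ that is not classified correctly. Then $P_{lk}\ge P_{kk}\ge\eta$ for some $l\ne k$. For $j\in B\setminus\{k,l\}$, the inequality \eqref{eq:swap} gives
\[(n_j+n_k)(r_{lj}-r_{lk})^2\le g_{jk}<\eta\tau^2/2 .\]
Thus $P_{lj}\ge\eta/4$ for all $j\in B\setminus\{l\}$. The second inequality in \eqref{eq:rowcol}, applied to row $l$, now gives $|B|\le1+16\eta^{-2}$.

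\emph{Part (b).} The upper bound is in Theorem \ref{theo:deep}(d). The lower bound uses the symmetry between equal classes, as in \cite{hong}. Let $i\ne j$, $n_i=n_j>\tau^2$ and $y=e_i-e_j$. By \eqref{eq:swap}, $P$ is invariant under the exchange of $i$ and $j$, so $Py=(P_{ii}-P_{ji})y$. Since $\|(I-P)D\|_2\le\tau$, we get $P_{ii}>P_{ji}$.

Subtracting the logarithms of columns $i$ and $j$ shows that $W(h_{i,1}-h_{j,1})$ equals $\log(P_{ii}/P_{ji})\,y$ plus a constant vector. That vector is zero, because the rows of $W$ sum to zero. So $y$ is in the range of $W$. Such vectors $y$ span a space of dimension $m-q$.
\eproof

\subsection{Proof of Theorem \ref{theo:geometry}}\label{proof:geometry}
\Proof
Put $\ell=\log K$. Implicit constants may depend on $\kappa$.

\emph{Step 1: the probabilities.} Fix a class $k$ and a unit vector $a\perp h_k$. Replace $w_k$ by $w_k+txa$ and $h_k$ by $h_k+tya$, where $x,y\in\R$. The second derivative of $F$ at $t=0$ is at most
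\[(\tau+X)x^2+n_k(\tau+Y)y^2-2n_k\varepsilon_kxy,\qquad X=\sum_jn_jP_{kj}\langle a,h_j\rangle^2,\quad Y=\sum_iP_{ik}\langle a,w_i\rangle^2 .\]
This form is nonnegative, so $\sqrt{n_k}\,\varepsilon_k\le\tau+(X+Y)/2$. Average over $d-1$ orthonormal vectors $a$, and sum over $k\le m$:
\begin{equation}\label{eq:second}
\sum_{k\le m}(\sqrt{n_k}\,\varepsilon_k-\tau)_+\le\frac1{2(d-1)}\Big(\sum_jn_j\|h_j\|^2+\sum_{k\le m}\sum_iP_{ik}\|w_i\|^2\Big).
\end{equation}
The first sum on the right is $O(K\tau\ell)$ by \eqref{eq:energy}. In the bias case so is the second, because $\sum_{k\le m}P_{ik}\le n_i/\tau^2\le\kappa$.

In the bias-free case, $\sum_iw_i=0$ implies $P_{ik}\le e^{z_{ik}}/K$, and so $-P_{ik}z_{ik}\le1/K$. By \eqref{eq:first}, $\tau\|w_i\|^2\le n_i\|w_i\|\|h_i\|+n_1$. Also $\tau\|h_i\|^2\le2\ell$, by Theorem \ref{theo:est}(a). Hence $\|w_i\|^2=O(\tau\ell)$, and the second sum is again $O(K\tau\ell)$.

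Since $d/\ell\to\infty$, and $\theta_k=1$ for $k>m$, we obtain $\sum_k(\varepsilon_k-\theta_k)_+=o(K)$ from \eqref{eq:second}. Theorem \ref{theo:deep}(c) gives $\sum_k(\theta_k-\varepsilon_k)_+\le\delta K+O(\delta^{-2})$ for every $\delta\in(0,1]$. Therefore
\begin{equation}\label{eq:limitlaw}
\sum_k|\varepsilon_k-\theta_k|=o(K).
\end{equation}

\emph{Step 2: an upper bound for the norms.} For $k\le m$, we have $\log P_{kk}+\Ent(p_k)\le\varepsilon_k\ell+\log2$. For $k>m$, the same quantity is at most $\log(K/(k-m))$ by Theorem \ref{theo:deep}(b), and these bounds add up to at most $K$. Put $s_k=\sqrt{n_k}/\tau$ and $E_k=(\|\tilde w_k\|^2+\|\tilde h_k\|^2)/2$. Then \eqref{eq:energy} and \eqref{eq:limitlaw} give
\begin{equation}\label{eq:budget}
\sum_ks_k(E_k-\chi_k)\le o(K).
\end{equation}
In particular $\sum_kE_k=O(K)$.

\emph{Step 3: a lower bound for the distances.} Since $\Delta_{ik}\ge0$ and $\log t\le t$,
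\[\Big(2-\frac{\Delta_{ik}}\ell\Big)_+\le\min\Big\{2,\ \frac{KP_{ik}+KP_{ki}-\log(P_{ii}P_{kk})}{\ell}\Big\}.\]
We have $\sum_{i,k}KP_{ik}=K^2$. By \eqref{eq:noatom} and \eqref{eq:limitlaw}, only $o(K)$ majority classes have $P_{kk}<1/\ell$. Hence
\begin{equation}\label{eq:separation}
\omega:=\frac1{K^2}\sum_{i,k\le m}\Big(2-\frac{\Delta_{ik}}\ell\Big)_+\to0 .
\end{equation}
In terms of the normalized vectors, with $t_{ik}=(n_i/n_k)^{1/4}$,
\begin{equation}\label{eq:expand}
\frac{\Delta_{ik}}\ell=\langle\tilde w_i,\tilde h_i\rangle+\langle\tilde w_k,\tilde h_k\rangle-t_{ik}\langle\tilde w_i,\tilde h_k\rangle-t_{ik}^{-1}\langle\tilde w_k,\tilde h_i\rangle .
\end{equation}

\emph{Step 4: the two bounds match.} Put $\mu_k=(\tilde w_k+\tilde h_k)/2$ and $\nu_k=(\tilde w_k-\tilde h_k)/2$, so that $E_k=\|\mu_k\|^2+\|\nu_k\|^2$. Choose integers $q\to\infty$ with $q^2\omega\to0$. Split the majority classes into $q$ windows, in each of which the sizes differ by a factor of at most $\kappa^{1/q}$. Discard the windows with fewer than $K/q^2$ classes. This discards $o(K)$ classes.

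For a remaining window $B$, let $\bar\mu_B$ be the mean of the $\mu_k$ over $B$. Put $a_k=\|\mu_k-\bar\mu_B\|^2$ for $k\in B$, and let $v_B$ be the mean of the $a_k$. By \eqref{eq:expand}, uniformly for $i,k\in B$,
\[\Delta_{ik}/\ell\le\|\mu_i-\mu_k\|^2+o(1)(E_i+E_k).\]
The mean of $\|\mu_i-\mu_k\|^2$ over $i\in B$ is $v_B+a_k$. So \eqref{eq:separation} and Jensen's inequality give
\begin{equation}\label{eq:window}
\sum_B\sum_{k\in B}(2-v_B-a_k)_+\le q^2\omega K+o(K)=o(K).
\end{equation}
Applying Jensen's inequality once more, we get $\sum_B|B|(1-v_B)_+=o(K)$.

In \eqref{eq:budget} we may replace $s_k$ by a constant on each window, with an error of $o(K)$. These constants are bounded above and below, and
\[\sum_{k\in B}(E_k-1)=|B|(v_B-1)+|B|\,\|\bar\mu_B\|^2+\sum_{k\in B}\|\nu_k\|^2 .\]
The negative contributions to \eqref{eq:budget} therefore total $o(K)$, and hence so do the positive ones. That is,
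\[\sum_B|B|\big(|v_B-1|+\|\bar\mu_B\|^2\big)+\sum_k\|\nu_k\|^2+\sum_{k\notin\bigcup B}E_k=o(K).\]
With \eqref{eq:window}, this gives $\sum_B\sum_{k\in B}(v_B-a_k)_+=o(K)$. As $v_B-a_k$ has mean zero on $B$, it follows that $\sum_B\sum_{k\in B}|a_k-1|=o(K)$. By the Cauchy--Schwarz inequality,
\[\sum_k\big|\|\tilde w_k\|^2-\chi_k\big|=o(K),\qquad\sum_k\|\tilde w_k-\tilde h_k\|^2=o(K).\]

\emph{Step 5: the angles.} For $i,k\le m$, the identity \eqref{eq:expand} now reads
\[\Delta_{ik}/\ell=2-(t_{ik}+t_{ik}^{-1})\langle\tilde w_i,\tilde w_k\rangle,\]
up to errors whose absolute values add up to $o(K^2)$. So $\sum_{i,k\le m}\langle\tilde w_i,\tilde w_k\rangle_+=o(K^2)$ by \eqref{eq:separation}. Since $\sum_{i,k\le m}\langle\tilde w_i,\tilde w_k\rangle\ge0$, the negative parts also add up to $o(K^2)$. Finally, the pairs that contain a minority class contribute $o(K^2)$ by the Cauchy--Schwarz inequality.
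\eproof

\end{document}
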